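# Graph Edit Distance Verification Is W[1]-Hard on Planar Graphs of Degree Four and Treewidth Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph similarity search repeatedly asks whether the graph edit distance (GED) of two graphs is at most a small threshold τ. For planar graphs with n nodes and unit costs, enumeration answers this question in time $n^{O(\tau)}$. It is natural to hope that, on graphs as simple as molecular graphs, τ can be taken out of the exponent.

We show that this is impossible unless FPT = W[1]. Under unit costs, the problem is W[1]-hard with parameter τ even if both graphs are connected, unlabeled and planar, with maximum degree four and treewidth at most three. Under the Exponential Time Hypothesis, it cannot be solved on this class in time $f(\tau)\,n^{o(\tau/\log\tau)}$, so enumeration is nearly optimal. Under the same hypothesis, for some ε > 0, distance τ cannot be distinguished from distance at least (1+ε)τ in time $f(\tau)\,n^{O(1)}$.

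We also obtain an unconditional limit on strengthening ILP formulations. For certain pairs in the same class, every linear description of the convex hull of the node maps of cost at most τ has $n^{\Omega(\tau)}$ inequalities, whatever auxiliary variables it uses.

## 1 INTRODUCTION

The graph edit distance measures how many changes to nodes and edges are needed to turn one graph into another. One of its main uses is to search a database of molecules for the entries that are close to a query. The expensive step of such a search is *GED verification*: given G, H and τ, decide whether GED(G,H) ≤ τ [6, 9].

Exact methods for this task have recently improved a great deal. D'Ascenzo, Meffert, Mutzel and Rossi [8] introduced the Integer Linear Programming (ILP) formulation (FORI), which handles molecules with about 100 atoms. On their molecular data, the running time grows roughly linearly with the distance. They propose verification and a polyhedral study of (FORI) as next steps, and in [9] they add a threshold constraint to the model.

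These instances have two favorable features. The threshold is small, and the graphs are simple. Molecular graphs are typically planar with degree at most four, and nearly all compounds in a large biochemical database have treewidth at most three [21]. This raises the question whether the two features together guarantee an efficient exact method, that is, one with running time $f(\tau)\,n^{O(1)}$.

Known hardness results do not answer it. The GED is NP-hard on trees [11], so structure alone does not suffice; see [4, 15] for recent work on restricted classes. However, NP-hardness says nothing about a small threshold. The inapproximability results of Arvind et al. [2] do not restrict the graphs to be planar and of bounded treewidth.

Results on related problems suggest a positive answer. Bulteau and Komusiewicz [3] give a fixed-parameter algorithm for cutting two strings into the same few pieces, which is essentially the GED of labeled directed paths with edge operations only. Unordered tree edit distance is fixed-parameter tractable in the distance [1]. Marx and Schlotter [17] show the same for deleting a few nodes from a planar graph to obtain a given 3-connected graph.

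We show that for the GED the answer is negative. To our knowledge, no parameterized hardness result with respect to the distance was known for planar graphs or for graphs of bounded treewidth.

**Our contribution:** Let 𝒞 be the class of connected, unlabeled planar graphs with maximum degree at most four, treewidth at most three and pathwidth at most six. All costs are unit costs.

- We prove that GED verification on 𝒞 is W[1]-hard with parameter τ. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(\tau)\,n^{o(\tau/\log\tau)}$ (Theorem 6.2).
- Under ETH, a small error does not help. For some ε > 0, no algorithm with running time $f(\tau)\,n^{O(1)}$ distinguishes distance τ from distance at least (1+ε)τ on 𝒞 (Theorem 6.2).
- Without any complexity assumption, we show that the threshold version of (FORI) cannot be strengthened to a description of its integer hull of size $f(\tau)\,n^{o(\tau)}$ on 𝒞 (Theorem 7.2).

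The difficulty is that two graphs at distance τ are almost identical. Nearly all the data of a hard instance must therefore appear in both, and a node map can usually match it to itself for free. We store the data along a mirror-symmetric chain and twist one end of the chain in H, borrowing an idea of Cai, Fürer and Immerman [5]. Every node map must undo the twist at some position, and all positions cost the same. The four cuts made there can also exchange pieces with the rest of the graph at no extra cost. Which pieces are available depends on the position. Thus a constant number of edits selects and uses one entry of an arbitrarily long list.

## 2 PRELIMINARIES

We use the notions of node map and edit cost from [8]. Graphs are simple, undirected and unlabeled. Inserting or deleting a node or an edge costs 1.

**Lemma 2.1.** *Suppose that G and H have equally many nodes and equally many edges. Then every optimal node map is a bijection, and*

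$$\mathrm{GED}(G,H)=2\min\{|F| : F\subseteq E_G,\ F'\subseteq E_H,\ G-F\cong H-F'\}.$$

*Proof.* A node map that deletes a node must also insert one. Mapping the former to the latter saves two operations and loses no matched edge. A bijection costs |F| + |F′|, where F and F′ are the unmatched edges, and |F| = |F′|. □

Thus our results also apply to the maximum common edge subgraph problem, parameterized by the number of unmatched edges.

### 2.1 Constraint satisfaction

We refer to [7] for parameterized complexity. Throughout, f is an arbitrary computable function.

An instance of the binary *constraint satisfaction problem* (CSP) has variables v with finite domains $D_v$, and m constraints. A constraint on two distinct variables v, v′ is an explicitly listed relation $R\subseteq D_v\times D_{v'}$. We may assume that all relations are nonempty and that every variable occurs in a constraint. The *degree* $d_v$ is the number of constraints on v. We write N for the size of the instance.

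**Theorem 2.2 (known).**

*(a) Satisfiability of binary CSP is W[1]-hard with parameter m, since it contains Multicolored Clique [7].*

*(b) Under ETH, it cannot be decided in time $f(m)\,N^{o(m/\log m)}$ [16].*

*(c) Under ETH, there is a γ > 0 such that no algorithm with running time $f(m)\,N^{O(1)}$ distinguishes satisfiable instances from those in which every assignment violates at least γm constraints [12].*

An instance is *bipartite* if its variables are split into sets $V^+$ and $V^-$ so that every constraint involves one variable from each.

**Lemma 2.3.** *Theorem 2.2 holds for bipartite instances. In (c), with a smaller γ, the degrees may also be bounded by an absolute constant.*

*Proof.* Replace each constraint R on v, v′ by a new variable with domain R and two constraints, which require its coordinates to equal v and v′. This doubles m, preserves satisfiability and does not decrease the minimum number of violated constraints.

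For (c), first apply the expander replacement of [18]. Replace v by $d_v$ copies, one for each of its constraints. Join the copies by equality constraints along a constant-degree graph with edge expansion at least 1. This multiplies m by at most a constant and preserves satisfiability.

Given an assignment to the copies, give v its most frequent value. The copies with any other fixed value form at most half of all copies. Hence the number of copies that disagree with v is at most twice the number of violated equalities among them. The resulting assignment therefore violates at most twice as many constraints as the given one. □

## 3 FROM CONSTRAINTS TO FLOWS WITH LISTS

Our graphs will simulate the following problem. A *list flow instance* consists of:

- a finite set S of *states*;
- a supply vector $b\in\mathbb Z^S$ whose entries sum to zero;
- nonempty lists $L_1,\dots,L_h$ of ordered pairs of distinct states.

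A *selection* chooses from each list one pair $(s_j,s'_j)\in L_j$ and a flow $\lambda_j\in\{-2,-1,0,1,2\}$. Writing $\chi_s$ for the unit vector of s, its *imbalance* is

$$b-\sum_{j=1}^h\lambda_j(\chi_{s_j}-\chi_{s'_j}).\tag{1}$$

A state is *balanced* if its entry in (1) is zero. The selection is balanced if all states are.

Given a bipartite CSP instance, we construct a list flow instance. A variable v has *sites* $0,1,\dots,2d_v$. Site i consists of the states (v,i,ω) for $\omega\in D_v$, each with supply zero. We assign the $d_v$ constraints on v bijectively to its odd sites.

Each even site i also has a *source state* $s_{v,i}$. For $v\in V^+$, its supply is 1 if $i\in\{0,2d_v\}$ and 2 otherwise. For $v\in V^-$, these supplies are negated. There are three kinds of lists.

- Each even site i has the *source list* $\{(s_{v,i},(v,i,\omega)):\omega\in D_v\}$.
- Each even site i and each adjacent odd site i′ = i ± 1 have the *copy list* $\{((v,i,\omega),(v,i',\omega)):\omega\in D_v\}$.
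- Let the constraint R be assigned to site i of $v\in V^+$ and to site i′ of $v'\in V^-$. It has the *constraint list* $\{((v,i,\omega),(v',i',\omega')):(\omega,\omega')\in R\}$.

The total supply of v is $\pm 2d_v$, so the supplies sum to zero. Moreover,

$$\|b\|_1=4m,\qquad 7m\le h=m+\sum_v(3d_v+1)\le 9m.\tag{2}$$

**Lemma 3.1.**

*(a) Every satisfying assignment yields a balanced selection that uses its values at all sites.*

*(b) Suppose that all states of a variable v, including its source states, are balanced in some selection. Then every list incident to a site of v has nonzero flow, and the selected pairs use the same value ω at all sites of v.*

*Proof.* (a) Select the pairs given by the assignment. Give each source list the supply of its source as its flow, and each constraint list flow 2. Give the copy lists flow 1 in $V^+$ and flow −1 in $V^-$. Every state is then balanced.

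(b) Let $v\in V^+$; the other case differs only in signs. Summing (1) over all states of v shows that its $d_v$ constraint lists carry total flow $2d_v$. Each of them therefore has flow 2. Each source list carries the supply of its source. Summing (1) over site 0, then over site 1, and so on, now shows that every copy list has flow 1.

Each site is thus incident to two or three lists, all with nonzero flow. A state of the site that occurs in exactly one selected pair would be unbalanced. Hence the two or three pairs use the same state of the site. The copy lists pass its value from site to site. □

**Corollary 3.2.** *Suppose that all degrees are at most D and that some selection has an imbalance of $\ell_1$-norm I. Then some assignment violates at most DI constraints.*

*Proof.* At most I variables have an unbalanced state. Give these arbitrary values, and give the others the value from Lemma 3.1(b). Every constraint between two of the latter is satisfied. □

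## 4 A GED INSTANCE BASED ON TWISTED CHAINS

Fix a list flow instance and set

$$\kappa=4h+\|b\|_1,\qquad \tau=2\kappa.\tag{3}$$

### 4.1 The construction

We use a set of *names*, consisting of the states and of further *private* names introduced below. Distinct names s receive distinct odd lengths ℓ(s), taken consecutively from 3, 5, 7, …. A *ring named s* is a cycle of length ℓ(s) with one distinguished node, its *root*.

A *route* from u to u′ has three parts (Figure 1):

- a path u, t, p, r, u′, called its *spine*;
- a *tag ring*, whose root is adjacent to t;
- a *cargo ring*, whose root is joined to p by a path p, q, root.

The names of the two rings are the *tag* and the *cargo* of the route. Such a route is *long*. In a *short* route, q is omitted and p is adjacent to the cargo root. Routes are long unless stated otherwise.

```
        tag ring     cargo ring
            |            |
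            |            q
            |            |
   u ------ t ---------- p ------ r ------ u'
```
**Figure 1: A long route.**

Both G and H are chains of *layers* 0, 1, 2, …. Layer i consists of the two nodes (i,0) and (i,1). Between layers i−1 and i lies *cell i*. It has four routes, one route (a,a′) from (i−1,a) to (i,a′) for each a, a′ ∈ {0,1}. Addition of these indices is modulo 2. Routes share no nodes except layer nodes.

Each cell has one private tag, which is used on all four of its routes in both graphs. The cargos depend on the type of the cell.

- A *plain anchor* has four distinct private cargos and is the same in G and H.
- A *twisted anchor* has four distinct private cargos. The cargo of route (a,a′) in G is that of route (a+1,a′) in H.
- An *option cell* for a pair (s,s′) is the same in G and H. Route (a,a′) has cargo s if a = a′, and cargo s′ otherwise.
- A *supply cell* for a state s is like a plain anchor, except that one *special* route has cargo s and is long in G and short in H.
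- A *demand cell* is like a supply cell, with the special route short in G and long in H.

Cells are grouped into *blocks*. The *selector* of a list $L_j$ consists of a plain anchor, then one option cell for each pair in $L_j$, then a twisted anchor. A *terminal* consists of a supply or demand cell between two plain anchors.

We create one selector for each list. For each state s, we create b(s) supply terminals if b(s) > 0, and −b(s) demand terminals if b(s) < 0. The blocks are concatenated in the same order in G and H, with consecutive blocks sharing a layer. Every edge belongs to exactly one block.

**Lemma 4.1.** *The graphs G and H belong to 𝒞, have equally many nodes and equally many edges, and can be constructed in time polynomial in $|S|+\sum_j|L_j|+\|b\|_1$. Their odd cycles are exactly their rings. The only paths of length four between consecutive layers are the spines.*

*Proof.* The bounds on the construction time and the degree are immediate, as is connectivity. The two graphs have the same rings. Since b sums to zero, they also have equally many short routes, and hence equally many nodes and edges.

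Consider the graph on the layer nodes in which each route is replaced by an edge. We draw it layer by layer. Suppose that the two nodes of layer i lie on a common face. Inside this face, join them by two paths of length two, one through each node of layer i+1. The region between these paths is a face containing both new nodes. Hence this graph is planar.

The unions of two consecutive layers form a path decomposition of width three. Subdividing edges and attaching cycles by bridges preserves planarity and treewidth at most three. A route without its ends has a path decomposition with bags of size three. Going through the routes one at a time, while keeping the four layer nodes of the current cell in the bag, gives pathwidth at most six.

Finally, give layer i level 4i, and give the nodes t, p, r of cell i the levels 4i−3, 4i−2, 4i−1. Every spine edge joins consecutive levels, and everything else is attached by bridges. This proves the last two claims. □

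### 4.2 From selections to edit paths

For a state s, an *s-lollipop* is a cycle of length ℓ(s) with one additional pendant node.

**Lemma 4.2.** *If there is a balanced selection, then GED(G,H) ≤ τ.*

*Proof.* We map each layer node (i,a) to $(i,a+\sigma_i)$. In each selector, set $\sigma_i=1$ from the right layer of the selected option cell up to the left layer of the twisted anchor. Set $\sigma_i=0$ everywhere else. Pair each route of G with the route of H that joins the images of its ends.

Paired routes are identical, with two exceptions. The first is the special route of a terminal. There we delete, in both graphs, the edge from p toward the cargo ring. This detaches a lollipop from the long route and a bare ring from the short route.

The second exception is a selected cell, say for the pair (s,s′) with flow λ. Two of its routes have cargo s in G and s′ in H. The other two have cargo s′ in G and s in H. On each of the four, we delete the same edge in both graphs:

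- If λ ≥ 0, we delete pq on λ of the routes with cargo s′ in G.
- If λ < 0, we delete pq on |λ| of the routes with cargo s in G.
- On the remaining routes, we delete the edge between q and the cargo root.

We have deleted κ edges from each graph. The components containing the layers are now isomorphic, and all other components are lollipops or bare rings.

For each state s, both graphs have equally many detached components containing a ring named s. Count the lollipops of G minus those of H, as a vector indexed by S. The terminals contribute b, and selector j contributes $-\lambda_j(\chi_{s_j}-\chi_{s'_j})$. The total is the imbalance (1), which is zero. So the lollipops agree, and therefore the bare rings agree too. Lemma 2.1 completes the proof. □

## 5 THE STRUCTURE OF CHEAP EDIT PATHS

In this section, F and F′ are arbitrary edge sets and π is an isomorphism from G−F to H−F′. A route is *intact* if none of its edges is deleted, and *damaged* otherwise. Exchanging G and H only exchanges supply and demand cells, so all statements also apply to $\pi^{-1}$.

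**Lemma 5.1.** *The map π sends an intact route of cell i onto an intact route of cell i with the same cargo. It sends left end to left end and right end to right end. The two routes are both long or both short.*

*Proof.* By Lemma 4.1, an intact ring is mapped onto a ring with the same name. If the edge leaving its root is present, the root is mapped to the root, since no other node of a ring has an outside neighbor.

The tag ring is therefore mapped onto the tag ring of some route ρ of cell i, and t is mapped to the node t of ρ. Thus π(p) is either the left end of ρ or the node p of ρ. Now π(p) is within distance two of a cargo root, whereas every layer node has distance at least three from every cargo root. So π(p) is the node p of ρ, and the cargo ring is mapped onto that of ρ.

The path from p to its cargo root is unique in both routes, so these paths have the same length. The images of r and of the two ends are now forced. □

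We say that layer i has *sign* σ if π(i,a) = (i,a+σ) for some a. Since π is injective, a layer has at most one sign.

**Lemma 5.2.** *Every selector contains a cell whose four routes are all damaged. The special route of every terminal is damaged.*

*Proof.* We apply Lemma 5.1 to each type of cell. An intact route of a plain anchor gives both adjacent layers sign 0. An intact route of a twisted anchor gives the left layer sign 1 and the right layer sign 0. In an option cell, the cargo determines a+a′, so an intact route gives both layers the same sign.

If every cell of a selector had an intact route, sign 0 would propagate from the plain anchor to the left layer of the twisted anchor. This is a contradiction.

In a supply or demand cell, the special route is the only one with its cargo. It is long in one graph and short in the other, so it cannot be intact. □

Each of F and F′ thus has at least four edges in every selector and at least one in every terminal. In particular,

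$$|F|=|F'|=\kappa+\eta\quad\text{for some }\eta\ge 0.\tag{4}$$

A block is *tight* if both F and F′ attain this minimum in it, and *loose* otherwise.

Consider a component of G−F or H−F′ that is an s-lollipop. It consists of a cargo ring named s and the outside neighbor of its root. In a long route, this requires deleting pq. In a short route, it requires deleting both tp and pr. Each lollipop component therefore lies in a damaged route, and each route contains at most one.

For a block B, let $e_B(s)$ be the number of s-lollipop components of G−F in B, minus the corresponding number for H−F′. Since π is an isomorphism,

$$\sum_B e_B=0.\tag{5}$$

**Lemma 5.3.** *Let B be the selector of $L_j$, and suppose that B is tight. Then its deleted edges lie in a single cell, which is the same in both graphs. If this cell is an anchor, then $e_B=0$. If it is the option cell for (s,s′), then $e_B=-\lambda(\chi_s-\chi_{s'})$ for some integer λ with |λ| ≤ 2.*

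*Proof.* By Lemma 5.2, the four edges of F in B lie in one cell i, one in each route. By Lemma 5.1, the other cells of B are intact in H as well. So F′ also has exactly one edge in each route of cell i. If this cell is an anchor, none of its cargos is a state, and $e_B=0$.

Otherwise, both neighboring cells belong to B and are intact. Hence π maps layers i−1 and i to themselves. Call a route of cell i *emptied* if its deleted edge is pq. The emptied routes are exactly those that contain a lollipop component.

By Lemma 4.1, emptied routes correspond to the surviving paths of length four from layer i−1 to layer i whose middle node has degree two after the deletions. The map π preserves such paths. Thus both graphs have equally many emptied routes in this cell, which means $e_B(s)+e_B(s')=0$. Only two routes have cargo s, so $|e_B(s)|\le 2$. Take $\lambda=-e_B(s)$. □

**Lemma 5.4.** *A tight supply terminal for s has $e_B=\chi_s$. A tight demand terminal for s has $e_B=-\chi_s$.*

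*Proof.* By symmetry, it suffices to consider a supply terminal. In each graph, its only deleted edge lies in the special route. Both anchors are intact, so π fixes the two ends of this route.

Suppose that in G the path p, q, root and the cargo ring both survive. At most one spine edge is deleted. So G−F contains a path of length four from one of the two ends to the root of an intact ring named s.

No such path exists in H. The ring of the special route has its root at distance three from both ends. All paths from an end to this root have odd length, because they use no ring edges and H is bipartite without those edges. Every other ring named s lies beyond an anchor, at distance at least seven. This is a contradiction.

Hence the deleted edge of G lies in the path p, q, root or in the cargo ring. The spine survives, and by Lemma 4.1 it is mapped onto the special spine of H. Consider the part that still hangs from p on the cargo side. In G−F it has 0, 1 or ℓ(s)+1 nodes. In H−F′ it has 0 or ℓ(s) nodes. These numbers must agree, so both are 0.

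The deleted edge of G is therefore pq, which detaches one s-lollipop. The short route of H has only one deleted edge and contains no lollipop component. □

**Proposition 5.5.** *There is a selection whose imbalance has $\ell_1$-norm at most 20η.*

*Proof.* For each tight selector whose damaged cell is an option cell, take the pair and the flow from Lemma 5.3. For every other selector, take any pair with flow 0.

By Lemmas 5.3 and 5.4, the imbalance equals $\sum_{B\text{ tight}}e_B$ plus one signed unit vector for each loose terminal. By (5), this sum equals $-\sum_{B\text{ loose}}e_B$.

By (4), at most 2η blocks are loose. In each graph, they contain at most 4·2η + η = 9η deleted edges, and hence at most 9η lollipop components. The norm of the imbalance is therefore at most 9η + 9η + 2η. □

## 6 HARDNESS OF GED VERIFICATION

**Theorem 6.1.** *Given a bipartite CSP instance with m constraints and degrees at most D, one can construct in polynomial time graphs G, H ∈ 𝒞 and a threshold τ with 64m ≤ τ ≤ 80m such that:*

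*(a) GED(G,H) ≥ τ, with equality if and only if the instance is satisfiable;*

*(b) some assignment violates at most 10D·(GED(G,H) − τ) constraints.*

*Proof.* Apply the constructions of Sections 3 and 4. The bounds on τ follow from (2) and (3).

Choose F and F′ optimally in Lemma 2.1. By (4), GED(G,H) = τ + 2η with η ≥ 0. Proposition 5.5 and Corollary 3.2 give an assignment that violates at most 20Dη constraints. This proves (b), and shows that equality in (a) implies satisfiability. The converse follows from Lemmas 3.1(a) and 4.2. □

**Theorem 6.2.** *For pairs of n-node graphs in 𝒞 with unit costs, the following hold.*

*(a) GED verification is W[1]-hard with parameter τ.*

*(b) Under ETH, it cannot be solved in time $f(\tau)\,n^{o(\tau/\log\tau)}$.*

*(c) Under ETH, there is an ε > 0 such that no algorithm with running time $f(\tau)\,n^{O(1)}$ distinguishes GED(G,H) = τ from GED(G,H) ≥ (1+ε)τ.*

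*Proof.* The reduction in Theorem 6.1 has τ = Θ(m) and $n=N^{O(1)}$. Together with Lemma 2.3, this gives (a) and (b).

For (c), Lemma 2.3 lets us take D and γ to be constants. If every assignment violates at least γm constraints, then Theorem 6.1(b) gives

$$\mathrm{GED}(G,H)\ \ge\ \tau+\frac{\gamma m}{10D}\ \ge\ \Bigl(1+\frac{\gamma}{800D}\Bigr)\tau.\qquad\square$$

For comparison, one can try all sets of at most τ deletions in the two graphs and run the linear-time planar isomorphism test [13]. This takes time $n^{O(\tau)}$. Under ETH, its exponent is therefore optimal up to a factor O(log τ).

## 7 LIMITS OF STRENGTHENING ILP FORMULATIONS

As in (FORI), encode a node map by binary variables $x_{u,v}$ that indicate whether u is mapped to v. Let P(G,H,τ) be the convex hull of the node maps of cost at most τ. This is the projection onto x of the integer hull of (FORI) with the threshold constraint of [9].

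An *extended formulation* of a polytope is a linear system, possibly with auxiliary variables, whose solution set projects onto that polytope. Its *size* is its number of inequalities. Any description of the integer hull of the threshold model is an extended formulation of P(G,H,τ).

**Lemma 7.1.** *For the instances of Theorem 6.1, there are linear functions $y_{v,\omega}(x)$ that map the node maps of cost at most τ onto the indicator vectors of the satisfying assignments.*

*Proof.* Such a node map is optimal, so it is a bijection with η = 0. All blocks are tight, and the selection of Proposition 5.5 is balanced. By Lemma 3.1(b), it encodes a satisfying assignment and all its flows are nonzero. The damaged cell of each selector is therefore the selected option cell.

Within a selector, the sign is 0 before this cell and 1 from this cell up to the twisted anchor. So for every option cell i, the expression

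$$x_{(i,0),(i,1)}-x_{(i-1,0),(i-1,1)}$$

is 1 if the cell is selected and 0 otherwise. Let $y_{v,\omega}$ be this expression for the cell of value ω in the source list of site 0 of v. By Lemma 3.1(a) and the proof of Lemma 4.2, every satisfying assignment is obtained. □

We combine this lemma with the lifting method of Kothari, Meka and Raghavendra. We need three known results. For $\varphi:\{0,1\}^k\to\mathbb R_{\ge0}$, let $\deg_+\varphi$ be the least d such that φ is a sum of nonnegative functions, each depending on at most d variables.

1. **Factorization [22].** Suppose that a polytope has an extended formulation of size R. Evaluate any affine functions that are nonnegative on it at any of its points. The resulting matrix has nonnegative rank at most R+1.

2. **Lifting [14].** There are constants c, C > 0 and functions $g_w:\{0,1\}^w\times\{0,1\}^w\to\{0,1\}$ with the following property. If φ ≥ 0 has mean 1 and w ≥ C log k, then the matrix
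$$M(X,Y)=\varphi\bigl(g_w(X_1,Y_1),\dots,g_w(X_k,Y_k)\bigr)$$
has nonnegative rank at least $2^{\,cw(\deg_+(\varphi+C/k)-C\deg\varphi)}$.

3. **Parity systems [10, 19].** There is an α > 0 such that, for all large k, some system of Θ(k) parity equations, each on three of k Boolean variables, has two properties. First, the fraction val of satisfied equations never exceeds 3/5. Second, there is a linear functional $\tilde E$ with $\tilde E[1]=\tilde E[\mathrm{val}]=1$ that is nonnegative on all nonnegative functions of at most αk variables.

**Theorem 7.2.** *There is a δ > 0 with the following property. For infinitely many τ, there are pairs G, H ∈ 𝒞 with arbitrarily large node number n for which every extended formulation of P(G,H,τ) has size at least $n^{\delta\tau}$.*

*Proof.* Take a system from the third result with k large, and set φ = 6 − 10·val. Then φ is nonnegative and has mean 1 and degree at most 3. Since $\tilde E[\varphi+C/k]=-4+C/k<0$, we have $\deg_+(\varphi+C/k)>\alpha k$.

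Choose any w ≥ C log k and define a bipartite CSP. For each Boolean variable i that occurs in the system, it has a variable $X_i$ with domain $\{0,1\}^w$. For each equation, it has a variable with domain $(\{0,1\}^w)^3$ and three constraints, which equate its coordinates with the three corresponding $X_i$. Every X extends to exactly one satisfying assignment.

Apply Theorem 6.1. The threshold τ = Θ(k) does not depend on w, and $2^w\le n\le 2^{O(w)}$.

For fixed Y, the entry M(X,Y) is a constant plus a sum of terms, each depending on the value of one equation variable. By Lemma 7.1, it is the value of an affine function of x at a node map that encodes X. This function is nonnegative at every node map of cost at most τ, and hence on P(G,H,τ).

By the first two results, the size R of any extended formulation satisfies

$$R+1\ \ge\ 2^{\,cw(\alpha k-3C)}\ =\ n^{\Omega(\tau)}.$$

Letting w grow makes n arbitrarily large. □

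## 8 CONCLUSION AND FUTURE WORK

Unless FPT = W[1], a small threshold does not make GED verification fixed-parameter tractable, even in combination with planarity, degree four and treewidth three. Under ETH, no search algorithm or ILP model can substantially improve the worst-case exponent of enumeration on these graphs.

These are worst-case statements, and they do not conflict with the performance reported in [8, 9]. Our graphs contain long rings and long mirror-symmetric chains, which typical molecules lack. The results show that a guarantee for exact methods must use some property of the data beyond planarity, degree and treewidth.

Three questions remain open. Our construction needs both treewidth three and degree four, so it does not settle the problem for treewidth two or for planar graphs of degree three. It also gives only a small constant ε, and does not exclude a fixed-parameter approximation within a larger constant factor.
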